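# Reversal and Deadlock in Stealthy Heading Synchronization of Rigid-body Networks: Graph Conditions and Reversal Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealthy control projects the autonomous inputs of a rigid-body network so that they do not turn the average heading steered by a human operator. We ask whether a network that synchronizes through this projection ends up facing where the operator sends it. For the standard heading synchronization law on a connected undirected graph with $n\ge5$ bodies, the answer is almost always yes if and only if the graph is complete with equal weights. On every other such graph there is an open set of initial states from which the sum of the headings passes through zero and all bodies converge to the antipode of the reference. For dense, well-connected graphs and independent uniform initial headings, the probability of this reversal is $(2\gamma-\sin2\gamma)/(2\pi)+o(1)$ as $n\to\infty$, where $\gamma$ is the angle between the Perron vector and the all-ones vector. The projection can also create stable deadlocks. A modified stealthy law restores almost global convergence on every connected undirected graph.

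## 1. Introduction

Semi-autonomous navigation assigns a collective variable to a human operator and the remaining degrees of freedom to the robots. Null-space control (Antonelli et al., 2008) is a standard way to separate the two. Terunuma et al. (2026a) used it to design stealthy control, which hides the autonomous motion from the average shown to the operator. Terunuma et al. (2026b) combined stealthy control with a virtual leader on $SO(3)$ and analyzed stability for a passive operator. Their Remark 1 proposes synchronization as the autonomous task. An extension based on the Karcher mean followed (Terunuma et al., 2026c).

Without the projection, heading synchronization is almost global on every connected undirected graph (Markdahl et al., 2018), although directed weights can destroy this property (Sidorenko and Thunberg, 2026). Markdahl et al. (2016) proposed a consensus protocol on the sphere that conserves the normalized centroid. The same constraint is imposed on spin systems by Garanin and Kachkachi (2003). To our knowledge, the global effect of the stealthy projection on synchronization has not been determined.

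We study that effect here. The projection fixes the line spanned by the sum of the headings, but the sum can cross the origin along that line. The quasi-average and the virtual leader do not register such a crossing, so the operator may see success while every body faces backward.

The results are the following.

i) For $n\ge5$, reversal occurs on an open set exactly when the graph is not complete with equal weights. Headings within $90^\circ$ of their average are always safe, and this angle is sharp on each such graph. Cycles and graphs with a pronounced bisection also admit stable deadlocks.

ii) For weights in $[0,1]$, algebraic connectivity proportional to $n$, and independent uniform headings, we find the asymptotic probability of reversal. It can be arbitrarily close to $1/2$.

iii) On the graphs where i) gives reversal, no bounded continuous projection keeps the average well defined almost surely. A polynomial stealthy law does, and it achieves the objective almost globally.

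## 2. Scenario and Objective

We use the setting of Terunuma et al. (2026b). Body $i\in\{1,\dots,n\}$, $n\ge2$, obeys $\dot R_i=R_i\hat\omega_i$ and has heading $d_i=R_i\mathrm e_3$. Write $s(d)=\sum_i d_i$ and $\bar d=s/|s|$. The inputs are
$$\omega_i=R_i^\top\tilde\omega^s_{\rm h}+\omega_{{\rm a}i},\qquad \Omega_{\rm a}=A(d)\tilde\Omega_{\rm a}.\tag{1}$$
Here $\Omega_{\rm a}$ stacks the $\omega_{{\rm a}i}$, and $A(d)$ is the orthogonal projector onto the *stealthy inputs*, those that produce $\dot{\bar d}=0$. The autonomous task is heading synchronization:
$$\tilde\omega_{{\rm a}i}=R_i^\top\sum_j a_{ij}\,d_i\times d_j.\tag{2}$$
The quasi-average solves $\dot{\bar R}=\hat{\tilde\omega}^s_{\rm h}\bar R$ with $\bar R(0)\mathrm e_3=p:=\bar d(0)$.

**Assumption 1.**
- The matrix $\mathcal A=[a_{ij}]$ is symmetric and nonnegative, has zero diagonal, and defines a connected graph.
- $s(d(0))\neq0$.
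- The command $\tilde\omega^s_{\rm h}$ is continuous and drives $\bar R\mathrm e_3$ to the reference $d_r$.

Assumption 1 holds throughout. Its last item is the conclusion of the passivity analysis of Terunuma et al. (2026b). Their loop of operator, leader and quasi-average receives no feedback from the bodies after initialization. Our objective is to decide whether $d_i\to d_r$ follows.

Remove the command by setting $x_i=\bar R(0)\bar R(t)^\top d_i$, and let $P_i=I_3-x_ix_i^\top$. The inputs orthogonal to the stealthy ones have blocks $R_i^\top(d_i\times\mu)$ with $\mu\perp\bar d$. Hence (1) and (2) become
$$\dot x_i=P_ib_i,\qquad b_i=\sum_j a_{ij}x_j-\mu,\tag{3}$$
where $\mu\perp p$ is determined by $\sum_i\dot x_i\in\mathbb Rp$. Put $z_i=p\cdot x_i$ and $Z=\sum_i z_i$, so that $s(x)=Zp$.

Let $X$ be the set $\{x\in(S^2)^n:s(x)\in\mathbb Rp\}$, less the states in which all $x_i$ lie on one line orthogonal to $p$. It is an analytic manifold, and (3) is the gradient descent flow on $X$ of
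$$U(x)=\sum_{i<j}a_{ij}(1-x_i\cdot x_j).$$

The projector $A(d)$ is undefined at $s=0$, but it depends on $\bar d$ only through the line $\mathbb R\bar d$. Since $Z(t)$ is analytic, a solution of (3) satisfies the original equations except at isolated instants. We adopt this continuation. It is also the motion obtained by evaluating $A$ with $\bar R\mathrm e_3$ in place of $\bar d$.

We call a solution:

- *aligned* if all $x_i\to p$, that is, all $d_i\to d_r$;
- *reversed* if all $x_i\to-p$, that is, all $d_i\to-d_r$;
- *deadlocked* if $s\to0$.

A reversed solution reaches the singularity of (1) in finite time, a fact that does not depend on the continuation. By rotational symmetry, open or null subsets of $X\cap\{Z>0\}$ give open or null sets of initial headings, so we may fix $p$.

**Remark 1.** Take a star with $n\ge3$ and unit weights. Put the hub at $-p$ and space the leaves equally on a circle of height $z\in(1/(n-1),1)$. Then $\mu=0$, the hub rests, and $\dot z=-(1-z^2)$. One body thus reverses the network, although $|s(0)|/n$ can be arbitrarily close to $1-2/n$.

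## 3. Alignment, Reversal and Deadlock

Let $f_i=P_i\sum_j a_{ij}x_j$ be the unprojected field, and let $\Delta=\max_i\sum_j a_{ij}$.

**Lemma 1.** *On $X$ we have $|\mu|\le2\Delta$, and every solution of (3) remains in $X$ for all time.*

*Proof.* The vectors $(P_i\mu)_i$ and $\dot x$ are orthogonal components of $f$. For $\mu\neq0$, let $r_i=|x_i\times\mu|/|\mu|$. Then $r\ne0$ and $|\mu||r|\le|f|$. Since $|x_i\times x_j|\le r_i+r_j$, we have $|f_i|\le\sum_j a_{ij}(r_i+r_j)$, so $|f|\le2\Delta|r|$.

The field $f$ is Lipschitz and vanishes on the states removed from $X$. Since $|\dot x|\le|f|$, these states cannot be reached in finite time. $\square$

The Hessian of $U$ on $(S^2)^n$ is
$$H(v)=\sum_{i,j}a_{ij}\{(x_i\cdot x_j)|v_i|^2-v_i\cdot v_j\},\qquad v_i\perp x_i.\tag{4}$$
Where $f=0$, the Hessian on $X$ is the restriction of $H$.

We use two standard facts. An analytic gradient trajectory with an accumulation point converges to it (Łojasiewicz, 1984). The initial states that converge to critical points with a negative Hessian direction form a null set (Lee et al., 2019, applied to the time-one map).

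**Theorem 1.** *Almost every solution is aligned, reversed or deadlocked.*

*Proof.* A solution that is not deadlocked accumulates at, and hence converges to, a point of $X$ with $Z\ne0$. There $f_i=P_i\mu$. Symmetry of $\mathcal A$ gives $0=\sum_i x_i\times f_i=s\times\mu$. Since $\mu\perp s$, we obtain $\mu=0$ and $f=0$.

Following Markdahl et al. (2018), sum (4) over the three variations $v_i=P_i\mathrm e_k$. The result is $-\sum_{i,j}a_{ij}(1-x_i\cdot x_j)^2$. Unless all $x_i$ coincide, one of these variations has $H(v)<0$.

Adding a rigid rotation $(\omega\times x_i)_i$ leaves $H(v)$ unchanged and adds $\omega\times s$ to $\sum_i v_i$. Since $s\ne0$, this can make $v$ tangent to $X$. Thus all limits other than consensus at $\pm p$ attract only a null set. $\square$

**Theorem 2.**

*(a) If $d_i(0)\cdot\bar d(0)\ge0$ for all $i$, the solution is aligned.*

*(b) If the graph is complete with equal weights, almost every solution is aligned and none is reversed.*

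*(c) Let $n\ge5$ and take any other connected weighted graph. For every $\varepsilon>0$ there is a nonempty open set of initial headings, all satisfying $d_i(0)\cdot\bar d(0)>-\varepsilon$, whose solutions are reversed.*

*Proof.* (a) By (3),
$$\dot z=M(x)z,\qquad M(x)=\mathcal A-\operatorname{diag}(x_i\cdot b_i).\tag{5}$$
The matrix $M$ is irreducible and nonnegative off the diagonal, so all $z_i(t)>0$ for $t>0$. Using $\mu\cdot s=0$,
$$\frac{d}{dt}\sum_i\log z_i=\sum_{i,j}a_{ij}\Big(\frac{z_j}{z_i}-x_i\cdot x_j\Big)\ge2U.$$
The sum of logarithms is nonpositive and $U$ is nonincreasing, so $U\to0$. Since $Z>0$, the solution is aligned. In the same way, a solution with all $z_i<0$ at some time is reversed.

(b) Here $U$ is a positive multiple of $n^2-Z^2$, so $Z^2$ never decreases. Apply Theorem 1.

(c) We first find $y\in X$, lying in the plane $p^\perp$, for which the row sums
$$m_i=\sum_k a_{ik}(1-y_i\cdot y_k)+\mu\cdot y_i$$
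of $M(y)$ are not all equal.

Identify $p^\perp$ with $\mathbb C$. Place two bodies $i,j$ at $1$. Place the others, in any order, at $-1$ and at the $n-3$ roots of $w^{n-2}=1$ other than $1$. These headings sum to zero and are not collinear. Moreover,
$$m_i-m_j=\sum_{k\ne i,j}(a_{ik}-a_{jk})(1-y_i\cdot y_k).$$
The factors $1-y_i\cdot y_k$ are positive and not all equal. If the sum vanishes for every order, swapping two bodies shows that $a_{ik}-a_{jk}$ is independent of $k$, and then that it is zero. If this happens for every pair $i,j$, all weights are equal. Hence the required $y$ exists.

The solution $y(t)$ from this state stays in $p^\perp$ by (5). Let $\Psi(t,\tau)$ be the transition matrix of $M(y(t))$. For $\tau\ge0$, let $\eta^\tau$ solve the adjoint equation
$$\dot\eta=-M(y(t))\eta,\qquad \eta^\tau(\tau)=\mathbf 1.$$
We claim that $\eta^\tau(t)$ has a negative entry for some $t>\tau\ge0$.

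By Lemma 1, $e^{-C}e^{\mathcal A}\le\Psi(t+1,t)\le e^{C}e^{\mathcal A}$ entrywise, for a constant $C$. Matrices with entries in a fixed compact subset of $(0,\infty)$ map the nonnegative cone into a set of bounded Hilbert projective diameter, and contract that metric by a fixed factor (Birkhoff, 1957). Every adjoint solution satisfies $\eta(t)=\Psi(t+1,t)^\top\eta(t+1)$. Therefore two nonzero adjoint solutions that remain nonnegative forever are proportional.

If the claim failed, $\eta^0(\tau)$ would thus be proportional to $\mathbf 1$ for every $\tau\ge0$. Differentiating at $\tau=0$ would make all $m_i$ equal, a contradiction.

Take $t,\tau$ as in the claim. Choose $z^*$ with all entries negative and $\eta^\tau(t)\cdot z^*>0$. Then $z^\circ=\Psi(t,\tau)^{-1}z^*$ satisfies $\mathbf 1\cdot z^\circ>0$. The vector $(z_i^\circ p)_i$ is tangent to $X$ at $y(\tau)$. Start (3) at parameter $\alpha>0$ on a curve in $X$ with this tangent. For small $\alpha$, we have $Z>0$ and all $|z_i|<\varepsilon$ initially. After time $t-\tau$, the vector $z=\alpha z^*+o(\alpha)$ has only negative entries. These conditions are open, and they imply reversal by (a). $\square$

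The third outcome also occurs, because the constraint can remove every unstable direction of an equilibrium.

**Theorem 3.** *A nonempty open set of initial headings is deadlocked in each of the following cases.*

*(a) The graph is a cycle with equal weights and $n\ge5$.*

*(b) $n\ge4$, and for some $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_i=0$, the matrix $S_\sigma=\operatorname{diag}(\sigma_i\sum_j a_{ij}\sigma_j)-\mathcal A$ is positive definite on $\{\mathbf 1,\sigma\}^\perp$.*

*Proof.* We exhibit $x^*$ with $s=0$ and $f=0$ such that $H$ is positive semidefinite on $T_{x^*}X$, with kernel equal to the tangent space of the rotation orbit of $x^*$. This orbit is then a normally attracting manifold of equilibria near $x^*$, so $s\to0$ along nearby solutions. We also check that some nearby states have $Z>0$.

(a) Take unit weights and $\alpha=2\pi/n$. Let $x^*$ be the regular $n$-gon, in cyclic order, on a great circle through $p$. Let $\theta_k$ and $w_k$ be the in-plane and normal components of $v_k$. Then
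$$H=\cos\alpha\sum_k(\theta_{k+1}-\theta_k)^2+2\sum_k(w_k^2\cos\alpha-w_kw_{k+1}).$$
The second form has Fourier eigenvalues $2(\cos\alpha-\cos l\alpha)$. Only $l=0$ gives a negative value, and tangency to $X$ forces $\sum_k w_k=0$. The kernel consists of constant $\theta$ and the modes $l=\pm1$, which are the three rotations. Since $s$ is a submersion at $x^*$, some nearby states have $Z>0$.

(b) Take $x_i^*=\sigma_ip$. Tangency means $\sum_i v_i=0$, so $H$ consists of two copies of $S_\sigma$ on $\mathbf 1^\perp$. Since $S_\sigma\sigma=0$, the kernel is as required. Tilting two bodies with $\sigma_i=-1$ equally in opposite directions gives $Z>0$. $\square$

**Remark 2.** Condition (b) is the dual certificate for the semidefinite relaxation of minimum bisection. Consider two equal communities with edge probabilities $\alpha\log n/n$ inside and $\beta\log n/n$ across, where $\beta>0$. Hajek et al. (2016, proof of Theorem 2) show that the certificate holds with probability tending to one if $\sqrt\alpha-\sqrt\beta>\sqrt2$.

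## 4. Probability of Reversal

### 4.1 Setup

We now consider an arbitrary sequence of networks with $n\to\infty$.

**Assumption 2.**
- $0\le a_{ij}\le1$, and the second smallest Laplacian eigenvalue is at least $cn$, for a fixed $c>0$.
- The initial headings $x_i^0$ are independent and uniform on $S^2$.

For arrays of scalars or vectors, let $\langle v,w\rangle=\frac1n\sum_i v_i\cdot w_i$, with norm $\|v\|$. Also put $\|v\|_1=\frac1n\sum_i|v_i|$ and $\|v\|_\infty=\max_i|v_i|$. Rescale time so that $\mathcal A$ in (3) becomes $K=\mathcal A/n$. Then
$$\|Kv\|_\infty\le\|v\|_1\le\|v\|,\qquad|\mu|\le2.\tag{6}$$
Let $\lambda$ be the Perron eigenvalue of $K$, and let $\phi>0$ be its eigenvector with $\|\phi\|=1$. Define
$$\cos\gamma=\langle\phi,\mathbf 1\rangle,\qquad\kappa=\tfrac23\lambda,\qquad\zeta=\langle\phi p,x^0\rangle,$$
where $\gamma\in[0,\pi/2)$ and $\phi p=(\phi_ip)_i$. We shall show that the sign of $\zeta$ decides the outcome. Constants $C$ are independent of $n$.

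**Lemma 2.** *Under Assumption 2, $c/2\le\lambda\le1$ and $1/C\le\phi_i\le C$. Moreover, $\langle y,Ky\rangle\le(\lambda-1/C)\|y\|^2$ whenever $y\perp\phi$ or $y\perp\mathbf 1$.*

*Proof.* Assumption 2 gives
$$n^{-2}\sum_{i<j}a_{ij}(y_i-y_j)^2\ge c\,\|y-\langle y,\mathbf 1\rangle\mathbf 1\|^2.\tag{7}$$
Thus every weighted degree is at least $c(n-1)\ge cn/2$. This bounds $\lambda$, and (6) gives $\phi_i\le2/c$.

For the lower bound we use the logarithmic argument of Moser (1961). With $\ell_i=\log\phi_i$,
$$\sum_{i<j}a_{ij}(\ell_i-\ell_j)^2\le\sum_{i,j}a_{ij}\phi_j/\phi_i=\lambda n^2.$$
By (7), $\ell$ is within $c^{-1/2}$ of its mean in norm. At least a fraction $3c^2/16$ of the $\phi_i$ lie in $[1/2,2/c]$, so $\|\ell\|\le C$. Jensen's inequality now yields
$$\phi_i\ge(K\phi)_i\ge\tfrac c2\exp(-2\|\ell\|/c).$$

Finally, by (7) and these bounds,
$$\lambda\|y\|^2-\langle y,Ky\rangle=n^{-2}\sum_{i<j}a_{ij}\phi_i\phi_j\Big(\frac{y_i}{\phi_i}-\frac{y_j}{\phi_j}\Big)^2\ge\frac{\|y\|^2-\langle y,\phi\rangle^2}{C}.$$
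For $y\perp\mathbf 1$, the numerator is at least $\cos^2\gamma\,\|y\|^2$, and $\cos\gamma\ge\min_i\phi_i$. $\square$

**Lemma 3.** *Under Assumption 2, both $\sqrt n|\zeta|$ and its reciprocal are bounded in probability, and*
$$\Pr(\zeta<0)=\frac{2\gamma-\sin2\gamma}{2\pi}+o(1).$$

*Proof.* It suffices to treat subsequences along which $\gamma$ converges. Write $\phi=\cos\gamma\,\mathbf 1+\psi$, where $\psi\perp\mathbf 1$ has bounded entries. By the central limit theorem,
$$\sqrt{3/n}\,\Big(\sum_i x_i^0,\ \sum_i\psi_ix_i^0\Big)\Rightarrow(G,\ \sin\gamma\,G'),$$
with $G,G'$ independent standard Gaussian vectors in $\mathbb R^3$. Since $p$ is the direction of the first sum,
$$\sqrt{3n}\,\zeta\Rightarrow\cos\gamma\,|G|+\sin\gamma\,G_0,$$
where $G_0$ is a standard Gaussian scalar independent of $G$.

This limit has no atom at zero. It is negative exactly when the isotropic vector $(G,G_0)\in\mathbb R^4$ makes an angle less than $\gamma$ with $(0,-1)$. That event has probability $\frac2\pi\int_0^\gamma\sin^2\vartheta\,d\vartheta$. $\square$

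### 4.2 Escape from Incoherence

Set $\epsilon=n^{-1/2}$, $\delta=n^{-1/4}$ and $p'=\operatorname{sgn}(\zeta)p$. Let $\mathcal P=\operatorname{diag}(P_i)$ and $N=\mathcal P-\frac23I$, with initial values $\mathcal P_0$ and $N_0$. The next proof is a bootstrap from linear to nonlinear instability, in the manner of Guo and Strauss (1995).

**Lemma 4.** *Under Assumption 2, define $t_1$ by $\frac32|\zeta|e^{\kappa t_1}=\delta$. Then*
$$\delta^{-1}\|x(t_1)-x^0-\delta\,\mathcal P_0\phi p'\|\to0\quad\text{in probability}.$$

*Proof.* Let $J\mu=(\mu,\dots,\mu)$, at first for all $\mu\in\mathbb R^3$. For $Y,Y'\in\{K,J\}$, consider the bounds
$$\|Y^*N_0Y'\|\le C\epsilon,\quad\|Y^*N_0Kx^0\|\le C\epsilon^2,\quad\|Kx^0\|\le C\epsilon,\quad\|Kx^0\|_\infty\le\delta.\tag{8}$$
They hold with probability arbitrarily close to one when $C$ and $n$ are large, for the following reasons.

- The block rows $Y_i$ have norm at most one, and the blocks $N_{0i}$ are independent and centered. Hence $Y^*N_0Y'=\frac1n\sum_iY_i^*N_{0i}Y'_i$ has mean squared Hilbert–Schmidt norm at most $1/n$.
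- In $Y^*N_0Kx^0=n^{-2}\sum_{i\ne j}a_{ij}Y_i^*N_{0i}x_j^0$, terms with different unordered pairs are uncorrelated. Its second moment is at most $2/n^2$.
- We have $\mathbb E\|Kx^0\|^2\le1/n$. The last bound follows from Hoeffding's inequality.

We work on this event, and by Lemma 3 we also assume $\epsilon/C\le|\zeta|\le C\epsilon$. From now on $J$ is restricted to $p^\perp$, which preserves (8).

Put $v=x-x^0$, $h=Kx$ and $\theta=\epsilon+\|v\|$. The $i$-th block of $N-N_0$ has norm at most $2|v_i|$. Using $h=Kx^0+Kv$ together with (6) and (8), we obtain
$$\|h\|\le C\theta,\qquad\|Y^*NY'\|\le C\theta,\qquad\|Y^*Nh\|\le C\theta^2.$$
The constraint in (3) reads $J^*\mathcal P(h-J\mu)=0$. For $\theta$ below a fixed constant, it gives
$$|\mu|\le C\theta,\qquad\mu=J^*h+O(\theta^2).\tag{9}$$
Let $\Pi=I-JJ^*$, $u=\Pi h$ and $T=\frac23\Pi K\Pi$. Since $\dot v=\mathcal P(h-J\mu)$,
$$\dot v=\mathcal Pu+O(\theta^2),\qquad\dot u=Tu+O(\theta^2).\tag{10}$$

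The operator $T$ is self-adjoint. On components along $p$ it equals $\frac23K$. On components orthogonal to $p$ it is the compression of $\frac23K$ to $\mathbf 1^\perp$. By Lemma 2, its top eigenvalue $\kappa$ is simple with eigenvector $\phi p$. All others are at most some $\kappa'\in[\kappa/2,\kappa-1/C]$. The constraint has thus singled out the axis $\pm p$ as the fastest growing direction.

Suppose $\theta\le C_1\epsilon e^{\kappa t}$ on an initial part of $[0,t_1]$. There $\epsilon e^{\kappa t}\le C\delta$, and variation of constants in (10) gives $\theta\le(C+CC_1^2\delta)\epsilon e^{\kappa t}$. For $C_1=2C$ and large $n$ this improves the supposed bound, which therefore holds on all of $[0,t_1]$. Since $\langle\phi p,u(0)\rangle=\lambda\zeta$,
$$u(t)=\lambda\zeta e^{\kappa t}\phi p+O(\epsilon e^{\kappa't}+\epsilon^2e^{2\kappa t}).$$
Also $\|(\mathcal P-\mathcal P_0)\phi p\|\le C\theta$. Integrating the first equation of (10),
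$$v(t_1)=\tfrac32\zeta e^{\kappa t_1}\mathcal P_0\phi p+O(\epsilon e^{\kappa't_1}+\delta^2).$$
The error is $o(\delta)$ because $t_1\to\infty$. $\square$

### 4.3 Reversal Probability

**Theorem 4.** *Under Assumption 2, with probability tending to one, the solution is aligned if $\zeta>0$ and reversed if $\zeta<0$. In particular, deadlock has probability $o(1)$, and*
$$\Pr(\text{reversed})=\frac{2\gamma-\sin2\gamma}{2\pi}+o(1).\tag{11}$$

*Proof.* We work on the event of the preceding proof and restart the clock at $t_1$. The plan is to compare $x$ with a motion along meridians toward $p'$.

*The comparison motion.* Let $\Phi_\rho$ be the flow of $d\xi/d\rho=(I_3-\xi\xi^\top)p'$. These are the Möbius maps familiar from all-to-all synchronization (Lipton et al., 2021). With $\tau=\tanh\rho$, a point of height $z$ along $p'$ moves to height $(z+\tau)/(1+z\tau)$. For fixed $p'$, the image of the uniform distribution therefore has mean $g(\rho)p'$, where
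$$g(\rho)=\frac12\int_{-1}^1\frac{z+\tau}{1+z\tau}\,dz=\sum_{k\ge0}\frac{2\tau^{2k+1}}{(2k+1)(2k+3)}.$$
The series shows that $g$ increases to $1$ and that $\frac23\tanh\rho\le g(\rho)\le\frac23\rho$ for $\rho\ge0$.

Let $\rho(t)\in\mathbb R^n$ solve the deterministic cooperative system $\dot\rho=Kg(\rho)$ with $\rho(0)=\delta\phi$. Put $q=\delta e^{\kappa t}$ and $B=\max_i\phi_i$. Then
$$B^{-1}\operatorname{arsinh}(Bq)\,\phi\le\rho\le q\phi.\tag{12}$$
Indeed, $q\phi$ is a supersolution. The function $m=B^{-1}\operatorname{arsinh}(Bq)$ satisfies $\dot m=\kappa\tanh(Bm)/B$, so $m\phi$ is a subsolution by concavity of $\tanh$.

Fix a constant $Q$ and consider the times with $q\le Q$. Define
$$\xi_i=\Phi_{\rho_i}(x_i^0),\qquad r=\xi-g(\rho)p'.$$
Then $\dot\xi_i=(I_3-\xi_i\xi_i^\top)b_i'$ with $b'=K(\xi-r)$. With probability tending to one,
$$\|Kr\|+\Big|\frac1n\sum_i r_i\Big|\le n^{-1/3}\tag{13}$$
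at all these times. To see this, note that for deterministic $(t,p')$ the $r_i$ are independent, bounded and centered. They are uniformly Lipschitz in $(t,p')$, and $t=O(\log n)$. Hoeffding's inequality on a grid of polynomial size gives (13) simultaneously for all $t$ and all $p'\in S^2$, including the actual random $p'$.

*The error.* Let $w=x-\xi$. By Lemma 4, $\|w(0)\|=o(\delta)$. Because $x_i$ and $\xi_i$ are unit vectors,
$$\frac12\frac d{dt}|w_i|^2=w_i\cdot(b_i-b_i')-\frac12|w_i|^2(x_i\cdot b_i+\xi_i\cdot b_i'),\tag{14}$$
where $b-b'=Kw+Kr-J\mu$.

Suppose $\|w\|\le q$. Then $\|\xi-x^0\|\le q$ and $\|x-x^0\|\le2q$. We have $|\mu|\le Cq$, by (9) for small $q$ and by (6) otherwise. Hence $\|b\|_\infty+\|b'\|_\infty\le Cq$. Since $\mu\perp p$ and $s(x)\in\mathbb Rp$, we also have $-\langle w,J\mu\rangle=\langle r,J\mu\rangle$.

It remains to bound $\langle w,Kw\rangle$ with the exact rate $\kappa$. By (8), $K\mathcal P_0K=\frac23K^2+O(\epsilon)$. Therefore
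$$\|\mathcal P_0K\mathcal P_0\|^2=\tfrac23\|\mathcal P_0K^2\mathcal P_0\|+O(\epsilon)=\tfrac23\|K\mathcal P_0K\|+O(\epsilon)=\kappa^2+O(\epsilon).$$
Since $w_i\perp x_i+\xi_i$, we have $x_i^0\cdot w_i=(x_i^0-\frac12(x_i+\xi_i))\cdot w_i$. Thus $\|w-\mathcal P_0w\|_1\le2q\|w\|$, and (6) gives
$$\langle w,Kw\rangle\le(\kappa+Cq)\|w\|^2.$$

Averaging (14) over $i$ and using (13), we find
$$\frac d{dt}\frac{\|w\|^2}{q^2}\le Cq\,\frac{\|w\|^2}{q^2}+\frac{Cn^{-1/3}}q.$$
Here $\int q\,dt\le Q/\kappa$ and $\int q^{-1}dt\le n^{1/4}/\kappa$. By Gronwall's inequality, $\|w\|/q=o(1)$ until $q=Q$. This also justifies the supposition $\|w\|\le q$.

*The final stage.* When $q=Q$, we have $s(x)\cdot p'/n\ge\min_i g(\rho_i)-o(1)$. By (12) and Lemma 2, a sufficiently large $Q$ gives $s(x)\cdot p'>0$ and $n^2-Z^2\le cn^2/2$. Now (7) and $a_{ij}\le1$ imply
$$c(n^2-Z^2)\le2U\le n^2-Z^2.$$
Since $U$ is nonincreasing, $Z^2\ge n^2/2$ from then on. By Theorem 1, all $x_i\to p'$ outside a null set. The event on which we worked has probability arbitrarily close to one, and Lemma 3 gives (11). $\square$

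**Remark 3.** For regular graphs satisfying Assumption 2, $\gamma=0$ and reversal becomes rare. For the complete bipartite graph with parts in ratio $1:9$, we have $\tan\gamma=1/2$, and the limit is about $2.0\%$.

At the other extreme, take a clique on $\lceil\alpha n\rceil$ vertices and join $\lceil\alpha^4n\rceil$ of them to all other vertices. Assumption 2 holds with $c=\alpha^4$. Since $\lambda\ge\alpha-o(1)$, the Cauchy–Schwarz inequality gives $\phi_i\le\alpha+o(1)$ off the clique, and then $\cos\gamma\le\sqrt\alpha+\alpha+o(1)$. For small $\alpha$ and large $n$, the reversal probability is therefore arbitrarily close to $1/2$.

## 5. Reversal-free Stealthy Control Architecture

A natural first remedy is to change the projector, for instance by weighting the pseudo-inverse. The next theorem rules this out for all bounded continuous projections. It also covers the full attitude synchronization law (Hatanaka et al., 2015),
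$$\tilde\omega_{{\rm a}i}=\sum_j a_{ij}\operatorname{sk}(R_i^\top R_j)^\vee,\tag{15}$$
where $\operatorname{sk}$ denotes the skew-symmetric part. Let
$$F=\sum_j(R_j\tilde\omega_{{\rm a}j})\times d_j$$
be the velocity of $s$ under the unprojected input.

**Theorem 5.** *Replace $A$ by any bounded projection $\Gamma(R_1,\dots,R_n)$ onto the stealthy inputs that is continuous on $\{s\ne0\}$. Use either (2) on a graph as in Theorem 2(c), or (15) on any connected graph with $n\ge3$. With zero human command, $s$ reaches zero in finite time from a nonempty open set of initial attitudes.*

*Proof.* We first find a state $R^*$ with noncollinear headings, $s=0$ and $F=F^*\ne0$.

For (2), suppose there is none. At noncollinear states with $s=0$, we then have $\mu=0$ and $\dot s=0$, so (3) is tangent to the hypersurface $Z=0$. Collinear states are equilibria. No solution could reach $Z=0$, contrary to Theorem 2(c).

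For (15), place the headings on a regular $n$-gon on a great circle with unit normal $\nu$, with the ends of some graph edge at adjacent vertices. Take $R_k=[\,\tau_k\nu,\ \tau_kd_k\times\nu,\ d_k\,]$ with $\tau_k=\pm1$. Then $\operatorname{sk}(R_lR_k^\top)=(1+\tau_k\tau_l)\operatorname{sk}(d_ld_k^\top)$, so
$$F=\frac12\sum_{k<l}a_{kl}(1+\tau_k\tau_l)(1-d_k\cdot d_l)(d_k+d_l).$$
The coefficient of $\tau_k\tau_l$ for the chosen edge is nonzero. Hence $F\ne0$ for some choice of signs.

Near $R^*$, the map from inputs to $\dot s$ is onto, with a bounded right inverse. The distance from $\tilde\Omega_{\rm a}$ to the stealthy inputs is thus at most $C|F\times\bar d|$. Since $\Gamma-I$ is bounded and vanishes on those inputs,
$$\frac d{dt}|s|\le\bar d\cdot F+C|F\times\bar d|.$$
The right side is at most $-|F^*|/2$ when the state is near $R^*$ and $\bar d$ is near $-F^*/|F^*|$. Such states form an open set accumulating at $R^*$, because $s$ is a submersion there. Along solutions, $\bar d$ is constant and the speed is bounded. Those starting close enough to $R^*$ therefore reach $s=0$ before leaving the neighborhood. $\square$

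We accordingly give up the projection property. The following law slows the task when $|s|$ is small and cancels the drift of $\bar d$ by a common rotation:
$$\omega_{{\rm a}i}=\frac1{n^2}\Big(|s|^2\tilde\omega_{{\rm a}i}-R_i^\top(s\times F)\Big).\tag{16}$$
It is polynomial in the attitudes and, like (1), centralized. The underlying separation of overall motion from shape is a familiar idea (Lee and Spong, 2005).

**Theorem 6.** *Replace the projection in (1) by (16).*

*(a) For every bounded measurable $\tilde\Omega_{\rm a}$, the sum $s$ never vanishes and $\bar d=\bar R\mathrm e_3$ at all times. In particular, $\bar d\to d_r$.*

*(b) With the law (2), on every connected graph, all $d_i\to d_r$ for almost all initial headings.*

*Proof.* (a) In the co-rotating frame,
$$\dot s=n^{-2}\{|s|^2F-(s\times F)\times s\}=n^{-2}(s\cdot F)\,s.$$
Thus $s(t)$ is always a positive multiple of $s(0)$.

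(b) Let $\xi$ solve the unprojected equation $\dot\xi=f(\xi)$ from the same initial state. By rotational equivariance, $x_i(t)=O(t)\xi_i(\tau(t))$ for a common rotation $O(t)$, where $\dot\tau=|s(\xi(\tau))|^2/n^2$.

Almost every $\xi$ converges to consensus. This is the theorem of Markdahl et al. (2018), and it also follows from the proof of Theorem 1 without the constraint. The set $\{s=0\}$ is a finite union of submanifolds of $(S^2)^n$ of codimension at least two, so almost every $\xi$ avoids it. For such a solution, $|s(\xi)|$ is bounded away from zero and $\tau\to\infty$. The headings therefore synchronize, and (a) identifies their limit. $\square$

## 6. Conclusion

Convergence of the operator's loop does not by itself determine where a stealthily synchronizing network points. The projection confines the sum of the headings to a line, on which it can change sign robustly. For heading synchronization with $n\ge5$, this causes reversal on every connected graph except the equally weighted complete one. On dense, well-connected graphs with uniform random headings, the asymptotic probability of reversal depends on the graph only through the angle $\gamma$. The law (16) removes the failure without changing the operator's loop.

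The reversal probability on sparse graphs and a necessary condition for deadlock remain open. For the full attitude law (15), we proved finite-time singularity but did not determine the subsequent limit. Stealthy control based on the Karcher mean is not covered here.

## References

Antonelli, G., Arrichiello, F., and Chiaverini, S. (2008). The null-space-based behavioral control for autonomous robotic systems. *Intelligent Service Robotics*, 1, 27–39.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 219–227.

Garanin, D.A. and Kachkachi, H. (2003). Surface contribution to the anisotropy of magnetic nanoparticles. *Phys. Rev. Lett.*, 90, 065504.

Guo, Y. and Strauss, W.A. (1995). Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.*, 48, 861–894.

Hajek, B., Wu, Y., and Xu, J. (2016). Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inform. Theory*, 62. arXiv:1412.6156.

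Hatanaka, T., Chopra, N., Fujita, M., and Spong, M.W. (2015). *Passivity-Based Control and Estimation in Networked Robotics*. Springer.

Lee, D. and Spong, M.W. (2005). Bilateral teleoperation of multiple cooperative robots over delayed communication networks: Theory. *Proc. IEEE ICRA*, 360–365.

Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 311–337.

Lipton, M., Mirollo, R., and Strogatz, S.H. (2021). The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with group theory and hyperbolic geometry. *Chaos*, 31. arXiv:1907.07150.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 115–117.

Markdahl, J., Song, W., Hu, X., and Gonçalves, J. (2016). Global and invariant aspects of consensus on the n-sphere. *Proc. MTNS*.

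Markdahl, J., Thunberg, J., and Gonçalves, J. (2018). Almost global consensus on the n-sphere. *IEEE Trans. Automat. Control*, 63. arXiv:1609.04885.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 14, 577–591.

Sidorenko, G. and Thunberg, J. (2026). Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341.

Terunuma, R., Nakamura, Y., Abe, T., and Hatanaka, T. (2026a). Stealthy coverage control for human-enabled real-time 3D reconstruction. arXiv:2602.00466.

Terunuma, R., Nakamura, Y., and Hatanaka, T. (2026b). Passivity-based semi-autonomous rotational motion navigation for rigid-body networks: Stability and human passivity analysis. arXiv:2605.24731.

Terunuma, R., Onishi, Y., Monden, Y., Mammarella, M., Hatanaka, T., and Dabbene, F. (2026c). Stealthy control: Semi-autonomous motion navigation for rigid-body networks on SE(3). arXiv:2612.36339.
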